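\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tt}{(T(t))_{t\ge 0}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Zero-class admissibility for semigroups with the Weiss property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
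A modified Weiss condition is known to characterize infinite-time zero-class
admissibility for three classes of Hilbert space semigroups that satisfy the
Weiss conjecture. It is shown that the validity of the conjecture is not
enough for this. There is a semigroup, with bound arbitrarily close to $1$,
that satisfies the conjecture for all Hilbert output spaces, and has an
admissible scalar observation operator that satisfies the modified condition
but is not of zero class. For exponentially stable, bounded analytic and
contraction semigroups, by contrast, the characterization holds if and only if
the Weiss conjecture does. For exponentially stable semigroups satisfying the
conjecture we also bound the rate of convergence. An extra factor
$(\log\log\re s)^{-\gamma}$ in the resolvent bound makes the norm of the
output map on $(0,\eta)$ at most of order $(\log\log\log(1/\eta))^{-\gamma}$,
and an example attains this order.
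\end{abstract}

\maketitle

\section{Introduction}

We study the linear system
\[
\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad t\ge0,
\]
in which $A$ generates a bounded $C_0$-semigroup $\Tt$ on a complex Hilbert
space $H$, and $C\in\LL(D(A),Y)$ for a second Hilbert space $Y$. Write
$R(s)=(sI-A)^{-1}$ for $s$ in the right half-plane $\CC_+$. For
$0<\eta\le\infty$ and $r\ge0$ put
\[
K_\eta(C)=\sup_{x\in D(A),\ \|x\|\le1}
\Big(\int_0^\eta\|CT(t)x\|^2\,dt\Big)^{1/2},
\qquad
m_r(C)=\sup_{\re s>r}\sqrt{\re s}\,\|CR(s)\|,
\]
and $m(C)=m_0(C)$. We omit $C$ when it is clear from the context.

\begin{definition}
The operator $C$ is \emph{infinite-time admissible} if $K_\infty<\infty$, and
\emph{zero-class admissible} if $K_\eta\to0$ as $\eta\to0$. If both hold, it
is \emph{infinite-time zero-class admissible (ITZCA)}.
\end{definition}

The zero class is due to Xu, Liu and Yung \cite{XLY}, who used it to obtain
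obstructions to exact observability; see also \cite{HO}. Following Jacob,
Partington and Pott \cite{JPP09}, we consider two resolvent conditions:
\begin{itemize}
\item (A1), the \emph{Weiss condition}: $m<\infty$;
\item (B1), the \emph{modified Weiss condition}: $m<\infty$, and $m_r\to0$ as
$r\to\infty$.
\end{itemize}
Since $\sqrt{2\re s}\,\|CR(s)\|\le K_\eta+e^{-\eta\re s}K_\infty$,
infinite-time admissibility implies (A1), and ITZCA implies (B1). The converse
implications depend on the semigroup.

\begin{definition}
The semigroup has the \emph{Weiss property for $Y$} if every
$C\in\LL(D(A),Y)$ satisfying (A1) is infinite-time admissible. It has the
\emph{modified Weiss property for $Y$} if every $C\in\LL(D(A),Y)$ satisfying
(B1) is ITZCA.
\end{definition}

The Weiss property says that the conjecture of Weiss \cite{We91} is true for
the given semigroup and output space. It can fail \cite{JPP02,JZ}. It holds
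for contraction semigroups when $\dim Y<\infty$ \cite{JP}, for exponentially
stable right-invertible semigroups \cite{We91}, and for bounded analytic
semigroups such that $(-A)^{1/2}$ is infinite-time admissible \cite{LM}.

The main result of \cite{JPP09} is that these three classes also have the
modified Weiss property. Its proof uses the Weiss property of all the
generators $A-\lambda I$, with a constant independent of $\lambda>0$, and
leads to $K_\eta\le c\,m_{1/\eta}$. The same paper studies the condition
\begin{equation}\label{eq:log}
\|CR(s)\|\le\frac{c}{(\log(2+\re s))^\gamma\sqrt{\re s}},\qquad s\in\CC_+.
\end{equation}
By an argument of Zwart \cite{Zw05}, this implies zero-class admissibility if
$\gamma>1/2$, and \cite[Section~4]{JPP09} contains counterexamples for
$\gamma<1/2$. None of the counterexamples in \cite{JPP09} is admissible, so
their semigroups already lack the Weiss property. This suggests that the Weiss
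property might be the only hypothesis needed in the main result of
\cite{JPP09}. We know of no earlier work on this question. Recent results on
automatic zero-class admissibility, such as those of \cite{PS}, concern $L^1$
and supremum norms in time.

We show that the answer is negative, and identify large classes for which it
is positive.
\begin{itemize}
\item For every $\eps>0$ there is a strongly stable semigroup, bounded by
$1+\eps$, which has the Weiss property for every $Y$ but fails the modified
Weiss property for $Y=\CC$. The offending operator is infinite-time admissible
and satisfies \eqref{eq:log} with the largest possible exponent, $\gamma=1/2$
(Theorem~\ref{thm:counter}).
\item For exponentially stable semigroups, bounded analytic semigroups and
contraction semigroups, the two properties are equivalent for each $Y$
(Theorem~\ref{thm:equiv}). This covers all three classes of \cite{JPP09}, and
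shows that $\eps=0$ is impossible in the example.
\item For exponentially stable semigroups with the Weiss property, the
estimate $K_\eta\le c\,m_{1/\eta}$ can fail. In this class, (A1) together with
$m_r=O((\log\log r)^{-\gamma})$ implies
$K_\eta=O((\log\log\log(1/\eta))^{-\gamma})$, and this is optimal for every
$\gamma>0$. Under \eqref{eq:log} we obtain upper and lower bounds, but not the
optimal exponent (Corollary~\ref{cor:rates}).
\end{itemize}

Section~\ref{sec:prelim} collects the known results that we use. The positive
results are in Section~\ref{sec:pos}; they rest on the fact that the Weiss
property improves itself to a weighted inequality. The examples are
constructed in Section~\ref{sec:counter}.

\section{The Weiss property and two classical inequalities}\label{sec:prelim}

Throughout, $M=\sup_{t\ge0}\|T(t)\|$, and $\re B=(B+B^*)/2$ for a bounded
operator $B$. We first attach a constant to the Weiss property.

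\begin{lemma}\label{lem:W}
Suppose that every $C\in\LL(D(A),Y)$ satisfying (B1) is infinite-time
admissible. Then there is $W\ge1$ such that
\begin{equation}\label{eq:W}
K_\infty(C)\le W\,m(C),\qquad C\in\LL(D(A),Y).
\end{equation}
In particular, the Weiss property is equivalent to \eqref{eq:W}, and it
follows from the modified Weiss property.
\end{lemma}

\begin{proof}
The operators satisfying (B1) form a Banach space with norm $m$, continuously
embedded in $\LL(D(A),Y)$. Apply the uniform boundedness principle to the maps
$C\mapsto CT(\cdot)x\in L^2(0,\eta;Y)$, where $\eta<\infty$, $x\in D(A)$ and
$\|x\|\le1$. This gives $K_\infty\le c\,m$ on that space.

If $C$ satisfies (A1) and $\lambda>0$, then $C_\lambda=\lambda CR(\lambda)$ is
bounded and $m(C_\lambda)\le M\,m(C)$. It satisfies (B1), because
$\|R(s)\|\le M/\re s$. As $\lambda\to\infty$ we have $C_\lambda x\to Cx$ for
$x\in D(A)$, and Fatou's lemma gives $K_\infty(C)\le cM\,m(C)$.
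\end{proof}

We identify $L^2(0,\infty;Y)$ isometrically with the Hardy space $H^2(Y)$ on
$\CC_+$ by the Laplace transform. Let $S(t)$ be the left shift, so that
$S(t)^*$ is multiplication by $e^{-ts}$. For $\Gamma\in\LL(H,H^2(Y))$ put
\[
[\Gamma]=\sup\{\sqrt{\re s}\,\|(\Gamma x)(s)\|:\ s\in\CC_+,\ \|x\|\le1\},
\]
and note that $[\Gamma]\le\|\Gamma\|$. If $\Gamma T(t)=S(t)\Gamma$ for all
$t\ge0$, then $(\Gamma x)(s)=C'R(s)x$ for some $C'\in\LL(D(A),Y)$ with
$K_\infty(C')=\|\Gamma\|$; see \cite{We89}. Indeed, for $x\in D(A)$ the
function of time corresponding to $\Gamma x$ has derivative $\Gamma Ax$, and
$C'x$ is its value at $0$. Thus \eqref{eq:W} implies that
\begin{equation}\label{eq:inter}
\|\Gamma\|\le W[\Gamma]\quad\mbox{whenever}\quad
\Gamma T(t)=S(t)\Gamma\ \mbox{ for all }t\ge0.
\end{equation}

A bounded Hilbert space operator $B$ is \emph{accretive} if $\re B\ge0$. For
$0<\theta<1$ its fractional powers are given by
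\begin{equation}\label{eq:powers}
B^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}B(tI+B)^{-1}\,dt,
\qquad
B^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{-\theta}(tI+B)^{-1}\,dt.
\end{equation}
In the second formula $B$ is assumed invertible, and then
$B^{-\theta}=(B^{-1})^\theta=(B^\theta)^{-1}$. Kato \cite[Theorem~1.1]{Ka}
proved that
\[
\|(B^\theta-(B^\theta)^*)f\|\le
\tan(\pi\theta/2)\,\|(B^\theta+(B^\theta)^*)f\|,\qquad 0<\theta<1/2,
\]
for every accretive $B$ and every vector $f$. If $\theta\le1/16$, then
$\tan(\pi\theta/2)\le1.6\,\theta\le0.1$, and the triangle inequality yields
\begin{equation}\label{eq:kato}
\|(B^\theta-(B^\theta)^*)f\|\le4\theta\,\|B^\theta f\|.
\end{equation}

Finally, the \emph{Carleson constant} of a countable set $\Lambda\subset\CC_+$
is the supremum of $\ell^{-1}\sum_{z\in\Lambda\cap Q}\re z$ over all squares
$Q=\{0<\re z\le\ell,\ a\le\im z\le a+\ell\}$. If it is at most $6$, then
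Carleson's embedding theorem \cite[Chapter~II]{Ga} gives
$\sum_{z\in\Lambda}\re z\,|f(z)|^2\le c_0\|f\|^2$ for scalar $f\in H^2$, with
an absolute constant $c_0$. It follows that
\begin{equation}\label{eq:carl}
\sum_{z\in\Lambda}\frac{\re z}{|s+z|^2}\le\frac{c_0}{\re s},
\qquad
\int_0^\infty\Big\|\sum_{z\in\Lambda}\sqrt{\re z}\,e^{-zt}y_z\Big\|^2dt
\le c_0\sum_{z\in\Lambda}\|y_z\|^2,
\end{equation}
for $s\in\CC_+$ and finitely supported families $(y_z)$ in any Hilbert space.
For the first inequality take $f(z)=1/(s+z)$. The second is the dual form of
the embedding, applied to each coordinate.

\section{Sufficiency of the modified Weiss condition}\label{sec:pos}

In this section we write $G(s)=CR(s)$. Whenever \eqref{eq:W} holds, we put
\[
\theta=\frac1{16W}.
\]
We begin with a weighted form of \eqref{eq:W}. The device of applying a
co-analytic Toeplitz operator to an output map is taken from Zwart
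\cite{Zw12}.

\begin{proposition}\label{prop:weighted}
Assume \eqref{eq:W}, and let $C$ satisfy (A1). Let $\Phi:\CC_+\to\LL(Y)$ be
analytic, with $\re\Phi(s)\ge d^2I$ for some $d>0$ and all $s\in\CC_+$. Then
\[
\|\Phi(\cdot)^{-\theta}G(\cdot)x\|_{H^2(Y)}
\le2W\sup_{s\in\CC_+}\sqrt{\re s}\,\|\Phi(s)^{-\theta}G(s)\|\ \|x\|,
\qquad x\in H.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:W} the map $\Gamma x=G(\cdot)x$ is bounded from $H$ to $H^2(Y)$,
and $\Gamma T(t)=S(t)\Gamma$. Multiplication by $\Phi^{-1}$ is a bounded
accretive operator $B$ on $H^2(Y)$. By \eqref{eq:powers}, $B^\theta$ is
multiplication by $\Phi^{-\theta}$. Put $\Gamma_1=B^\theta\Gamma$ and
$\Gamma_2=(B^\theta)^*\Gamma$. By \eqref{eq:kato},
$\|\Gamma_1-\Gamma_2\|\le\|\Gamma_1\|/(4W)$.

Since $(B^\theta)^*$ commutes with $S(t)$, we may apply \eqref{eq:inter} to
$\Gamma_2$. Hence
\[
\|\Gamma_1\|\le W[\Gamma_2]+\|\Gamma_1-\Gamma_2\|
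\le W[\Gamma_1]+(W+1)\|\Gamma_1-\Gamma_2\|
\le W[\Gamma_1]+\tfrac12\|\Gamma_1\|.
\]
As $\|\Gamma_1\|$ is finite, $\|\Gamma_1\|\le2W[\Gamma_1]$.
\end{proof}

Suitable weights come from harmonic majorants.

\begin{lemma}\label{lem:major}
Assume \eqref{eq:W}, let $C$ satisfy (A1), and let $r,\lambda,d>0$. Let $U$ be
a harmonic function on $\CC_+$, with values in the positive operators on $Y$,
such that
\[
(\re s)\,G(s)G(s)^*\le U(s)\quad(0<\re s\le r),
\qquad
\|U(s)\|\le d^2\quad(\re s\ge\lambda).
\]
Then $K_{1/\lambda}\le22\,W\,(m_r+m^{1-2\theta}d^{2\theta})$.
\end{lemma}

\begin{proof}
Let $\partial_1,\partial_2$ denote differentiation with respect to $\re s$ and
$\im s$. The function
\[
\Phi(s)=2d^2I-\int_0^\lambda(\partial_1U-i\partial_2U)(s+t)\,dt
\]
is analytic, and
\[
\re\Phi(s)=2d^2I+U(s)-U(s+\lambda)\ge d^2I+U(s).
\]
A positive harmonic function $u$ on $\CC_+$ satisfies Harnack's inequality
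$|\nabla u(s)|\le u(s)/\re s$. The operators $\partial_jU(s)$ are
self-adjoint, so $\|\partial_jU(s)\|\le\|U(s)\|/\re s$. Therefore
$\|\Phi(s)\|\le4d^2$ for $\re s\ge\lambda$. For such $s$ we have
$\|\Phi(s)(tI+\Phi(s))^{-1}\|\le\min(1,4d^2/t)$, and \eqref{eq:powers} gives
\begin{equation}\label{eq:Phitheta}
\|\Phi(s)^\theta\|\le\frac{(4d^2)^\theta}{1-\theta}\le2d^{2\theta},
\qquad\re s\ge\lambda.
\end{equation}

Next fix $s\in\CC_+$, and put $g=\sqrt{\re s}\,G(s)$ and
$Q_t=(tI+\Phi(s))^{-1}$, so that $\|Q_t\|\le1/(t+d^2)$. If $\re s>r$, then
\eqref{eq:powers} gives $\|\Phi(s)^{-\theta}g\|\le d^{-2\theta}m_r$. If
$\re s\le r$, then
\[
Q_tgg^*Q_t^*\le Q_t\,\re(tI+\Phi(s))\,Q_t^*=\re Q_t\le t^{-1}I.
\]
In this case $\|Q_tg\|\le\min(t^{-1/2},m/t)$, and so
\[
\|\Phi(s)^{-\theta}g\|
\le\theta\int_0^{m^2}t^{-\theta-1/2}\,dt
+\theta m\int_{m^2}^\infty t^{-\theta-1}\,dt\le2m^{1-2\theta}.
\]
By \eqref{eq:Phitheta} and Proposition~\ref{prop:weighted}, every unit vector
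$x\in D(A)$ satisfies
\begin{align*}
\|CT(\cdot)x\|_{L^2(0,1/\lambda;Y)}
&\le e\,\|G(\cdot+\lambda)x\|_{H^2(Y)}
\le2e\,d^{2\theta}\,\|\Phi^{-\theta}Gx\|_{H^2(Y)}\\
&\le4eW\max(m_r,\,2m^{1-2\theta}d^{2\theta}).\qedhere
\end{align*}
\end{proof}

To construct majorants, let $P_s(\omega)=\re s/(\pi|s-i\omega|^2)$ be the
Poisson kernel. For $C$ satisfying (A1) and $\sigma>0$, define the positive
harmonic function
\[
U_\sigma(s)=\sigma\int_\RR P_s(\omega)\,
G(\sigma+i\omega)G(\sigma+i\omega)^*\,d\omega .
\]

\begin{lemma}\label{lem:U}
For all $\sigma>0$ and $s\in\CC_+$,
\begin{equation}\label{eq:Uupper}
\|U_\sigma(s)\|\le2M^2m_{\re s}^2
\end{equation}
and
\begin{equation}\label{eq:Ulower}
\sigma\,G(s)G(s)^*\le(1+\sigma\|R(s)\|)^2\,U_\sigma(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $y\in Y$ be a unit vector and $h=G(s+\sigma)^*y$. The resolvent identity
gives
\[
G(\sigma+i\omega)^*y=h+\overline{(s-i\omega)}\,R(\sigma+i\omega)^*h.
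\]
By Plancherel's theorem,
$\int_\RR\|R(\sigma+i\omega)^*h\|^2d\omega\le\pi M^2\|h\|^2/\sigma$. Hence
\[
\langle U_\sigma(s)y,y\rangle\le2(\sigma+M^2\re s)\|h\|^2\le2M^2m_{\re s}^2 .
\]
The bounded analytic function $G(\cdot+\sigma)$ is the Poisson integral of its
boundary values, so $\sigma\|h\|^2\le\langle U_\sigma(s)y,y\rangle$ by the
Cauchy--Schwarz inequality. Now \eqref{eq:Ulower} follows from
$G(s)^*y=h+\sigma R(s)^*h$.
\end{proof}

Taking $\sigma=2^l$ with $2^l\le\re s<2^{l+1}$ in \eqref{eq:Ulower}, we obtain
\begin{equation}\label{eq:strip}
(\re s)\,G(s)G(s)^*\le U^{(r)}(s):=2(1+M)^2\sum_{1\le2^l\le r}U_{2^l}(s),
\qquad1\le\re s\le r.
\end{equation}
Only the strip $0<\re s\le1$ requires a further hypothesis on the semigroup.

\begin{theorem}\label{thm:equiv}
Let $\Tt$ be a bounded $C_0$-semigroup on $H$, and let $Y$ be a Hilbert space.
Suppose that one of the following holds.
\begin{enumerate}
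\item[(a)] The resolvent is bounded on $\{s\in\CC_+:|s|\ge\rho\}$ for some
$\rho\ge0$. This is the case if the semigroup is exponentially stable or
analytic.
\item[(b)] The semigroup is similar to a contraction semigroup.
\end{enumerate}
Then $\Tt$ has the modified Weiss property for $Y$ if and only if it has the
Weiss property for $Y$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:W}, it remains to show that \eqref{eq:W} and (B1) imply
$K_\eta\to0$. It suffices to find a positive harmonic function $V$ such that
\begin{equation}\label{eq:V}
(\re s)\,G(s)G(s)^*\le V(s)\quad(0<\re s\le1),
\qquad
\lim_{\lambda\to\infty}\ \sup_{\re s\ge\lambda}\|V(s)\|=0 .
\end{equation}
Indeed, fix $r\ge1$ and apply Lemma~\ref{lem:major} to $U=V+U^{(r)}$. By
\eqref{eq:Uupper} and (B1), we may let $d\to0$ as $\lambda\to\infty$. This
gives $\lim_{\eta\to0}K_\eta\le22Wm_r$, and we then let $r\to\infty$.

In case (a), let $M_1$ be the bound for the resolvent. Since
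$\re(1+s)^{-1}\ge(1+\rho)^{-2}$ for $s\in\CC_+$ with $|s|\le\rho$,
Lemma~\ref{lem:U} shows that \eqref{eq:V} holds for
\[
V(s)=(1+M_1)^2U_1(s)+m^2(1+\rho)^2\re\frac1{1+s}\,I .
\]

In case (b), we may assume that $M=1$. Compressing the spectral measure of a
unitary dilation \cite[Chapter~I]{NF}, we get a positive operator measure $E$
on $\RR$ with $E(\RR)=I$ and $R(s)=\int(s-i\xi)^{-1}dE(\xi)$. As $A^*$ is
dissipative,
\begin{equation}\label{eq:diss}
\re s\,\|R(s)^*h\|^2\le\re\langle R(s)h,h\rangle
=\pi\int_\RR P_s(\xi)\,d\langle E(\xi)h,h\rangle,\qquad h\in H.
\end{equation}
Define, with integrals in the weak sense,
\[
V(s)=6\pi U_1(s)+2\pi\int_\RR G(1+i\omega)
\Big(\int_{|\xi-\omega|\le2}P_s(\xi)\,dE(\xi)\Big)G(1+i\omega)^*\,d\omega .
\]
The inner integral has norm $O((1+\omega^2)^{-1})$, locally uniformly in $s$,
so $V$ is positive and harmonic. If $\re s\ge2$ and $|\xi-\omega|\le2$, then
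$P_s(\xi)\le4P_s(\omega)$. Thus $V(s)\le14\pi U_1(s)$ for $\re s\ge2$, which
gives the second part of \eqref{eq:V}.

For the first part, let $0<\re s\le1$, $|\omega-\im s|\le1$ and $y\in Y$, and
put $h_\omega=G(1+i\omega)^*y$. Since $|1+i\omega-s|^2\le2$, the resolvent
identity gives
\[
\|G(s)^*y\|^2\le2\|h_\omega\|^2+4\|R(s)^*h_\omega\|^2 .
\]
Moreover $\pi P_s(\xi)\le\re s$ for $|\xi-\omega|>2$, and
$\re s\le2\pi P_s(\omega)$. Hence \eqref{eq:diss} yields
\[
\re s\,\|G(s)^*y\|^2\le12\pi P_s(\omega)\|h_\omega\|^2
+4\pi\int_{|\xi-\omega|\le2}P_s(\xi)\,d\langle E(\xi)h_\omega,h_\omega\rangle .
\]
Averaging over $\omega\in[\im s-1,\im s+1]$ completes the proof.
\end{proof}

In the exponentially stable case the argument gives an explicit rate.

\begin{theorem}\label{thm:upper}
Let $\Tt$ be exponentially stable and have the Weiss property for $Y$. Then
there are $c,\theta>0$ such that every $C\in\LL(D(A),Y)$ with (A1) satisfies
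\[
K_{1/\lambda}\le c\,\big(m_r+m^{1-2\theta}(m_\lambda^2\log r)^\theta\big),
\qquad r\ge2,\quad\lambda>0 .
\]
\end{theorem}

\begin{proof}
We may assume that $C\ne0$. Let $M_1=\sup_{s\in\CC_+}\|R(s)\|$. By
Lemma~\ref{lem:U} and \eqref{eq:strip}, the function
$U=(1+M_1)^2U_1+U^{(r)}$ satisfies the hypotheses of Lemma~\ref{lem:major}
with $d^2=c_1m_\lambda^2\log r$, where $c_1$ depends only on $M$ and $M_1$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Our first example shows that Theorem~\ref{thm:equiv} does not extend to all
bounded semigroups.

\begin{theorem}\label{thm:counter}
Let $0<\eps\le1$. There exist a strongly stable $C_0$-semigroup
$(\cT(t))_{t\ge0}$ on a separable Hilbert space, with generator $\cA$, and an
operator $\cC\in\LL(D(\cA),\CC)$, such that
\begin{enumerate}
\item $\|\cT(t)\|\le1+\eps$ for all $t\ge0$;
\item the semigroup has the Weiss property for every Hilbert space $Y$;
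\item $\cC$ is infinite-time admissible and satisfies \eqref{eq:log} with
$\gamma=1/2$, and hence (B1);
\item $K_\eta(\cC)\ge1/4$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

The Weiss property will follow from a lower $\ell^2$ estimate for the
eigenvectors, by the Carleson measure argument of Ho and Russell \cite{HR}.
To produce a large output in a short time, we share one signal equally among
$N$ damped periodic channels with widely separated periods. The norm is chosen
so that one particular train of $N$ pulses is cheap, although each single
dyadic time interval is controlled. The lacunary reflections used for this are
modelled on Foguel's operator \cite{Fo}. As in \cite{JPP09}, the example is a
direct sum, and the main work lies in the summands.

\begin{lemma}\label{lem:block}
Let $0<\eps\le1$, let $N\ge8$ be an integer, and let $0<\eta\le L$. There are
a finite set $\Lambda_0\subset\CC_+$ and a Hilbert space $H_0$ with basis
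$(e_z)_{z\in\Lambda_0}$ such that, with $A_0e_z=-ze_z$ and
$C_0e_z=\sqrt{\re z}$, the following hold.
\begin{enumerate}
\item[(i)] $\Lambda_0$ has Carleson constant at most $3$, and
$\re z\ge N^{-N}/L$ for $z\in\Lambda_0$.
\item[(ii)] $\|e_z\|\le2$, and $\sum|x_z|^2\le\|\sum x_ze_z\|^2$ for all
scalars $x_z$.
\item[(iii)] $\|e^{tA_0}\|\le1+\eps$ for $t\ge0$.
\item[(iv)] $m_r(C_0)^2\le c_\eps\min\big(1/N,\ 4^N/(\eta r)\big)$ for
$r\ge1/L$, where $c_\eps$ depends only on $\eps$.
\item[(v)] $K_\eta(C_0)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ refers to $L^2$ norms, and the norm of $H_0$ is
written $\|\cdot\|_*$.

\smallskip
\emph{The periodic channels.}
For $1\le j\le N$ put $p_j=N^{j-1}L$ and $\delta_j=1/(Np_j)$. Let
$\cK=\bigoplus_{j=1}^NL^2(0,p_j)$, and extend the $j$th component $x_j$ of
$x\in\cK$ with period $p_j$. Define a contraction semigroup on $\cK$ and an
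operator $Z:\cK\to L^2(0,\infty)$ by
\[
(D(t)x)_j(u)=e^{-\delta_jt}x_j(u+t),
\qquad
(Zx)(u)=\sum_{j=1}^Ne^{-\delta_ju}x_j(u)\,\chi_{(0,p_j)}(u).
\]
Clearly $\|Z\|\le\sqrt N$. We claim that
\begin{equation}\label{eq:Z}
\|ZD(t)-S(t)Z\|\le\sqrt2,\qquad t\ge0 .
\end{equation}
For $u>0$ we have
\[
(ZD(t)x-S(t)Zx)(u)
=\sum_{j=1}^Ne^{-\delta_j(u+t)}x_j(u+t)\,\chi_{(p_j-t,p_j)}(u).
\]
The $j$th term has norm at most $e^{-\delta_jt}\|x_j\|$. If $p_j\ge2t$, it is
supported in $(p_j/2,p_j)$, and so it is orthogonal to all terms of smaller
index. The remaining terms, if any, are those with $j\le q$, where $p_q<2t$.
For these $2\delta_jt>N^{q-j-1}$, and therefore
\[
\sum_{j\le q}e^{-2\delta_jt}\le1+\sum_{l\ge0}e^{-N^l}\le2 .
\]
By the Cauchy--Schwarz inequality, their sum has squared norm at most
$2\sum_{j\le q}\|x_j\|^2$. This proves \eqref{eq:Z}.

\smallskip
\emph{The reflections.}
For $k\in\ZZ$ let $t_k=2^{-k}\eta$ and $I_k=(t_k/2,t_k)$. Extend each
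$\phi\in L^2(0,\infty)$ by zero to the negative axis, and put
\[
(X\phi)(u)=\sum_{k=0}^{N-1}\phi(t_k-u)\,\chi_{I_k}(u).
\]
Then $\|X\phi\|_{L^2(I_k)}\le\|\phi\|$ for every $k\in\ZZ$. For $u>0$,
\[
(S(t)X\phi-XS(t)^*\phi)(u)
=\sum_{k=0}^{N-1}\phi(t_k-t-u)\,\chi_{(t_k/2-t,\,t_k/2)}(u).
\]
The terms with $t_k\le t$ vanish. At most two terms have $t<t_k<4t$, and each
has norm at most $\|\phi\|$. In a term with $t_k\ge4t$, both $u$ and $t_k-t-u$
lie in $I_{k+1}$, so these terms together have norm at most $\|\phi\|$. Thus
\begin{equation}\label{eq:X}
\|S(t)X-XS(t)^*\|\le3,\qquad t\ge0 .
\end{equation}

\smallskip
\emph{The space $H_0$.}
Put $\alpha=\eps/4$ and
\begin{equation}\label{eq:norm}
\|x\|_*^2=\inf_{\phi\in L^2(0,\infty)}
\big(\|x\|^2+\|\phi\|^2+\alpha^2\|Zx-X\phi\|^2\big),\qquad x\in\cK .
\end{equation}
This is a quotient of a Hilbert norm on $\cK\oplus L^2(0,\infty)$, and hence a
Hilbert norm. It satisfies
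\begin{equation}\label{eq:compare}
\|x\|^2\le\|x\|_*^2\le\|x\|^2+\|Zx\|^2\le(1+N)\|x\|^2 .
\end{equation}
For $z=\delta_j+2\pi ik/p_j$, with $1\le j\le N$ and $k\in\ZZ$, let
$e_z\in\cK$ have $j$th component $p_j^{-1/2}e^{-2\pi iku/p_j}$ and all other
components zero. These vectors form an orthonormal basis for the original norm
of $\cK$, and $D(t)e_z=e^{-zt}e_z$.

Let $\Lambda_0$ consist of those $z$ with $|\im z|\le\Omega:=4^N/\eta$. Let
$H_0$ be the span of the corresponding $e_z$, with the norm $\|\cdot\|_*$.
Then $e^{tA_0}=D(t)|_{H_0}$ and $C_0x=N^{-1/2}\sum_jx_j(0)$, so that
\begin{equation}\label{eq:output}
C_0e^{tA_0}x=N^{-1/2}(Zx)(t),\qquad x\in H_0,\quad0<t<L .
\end{equation}

\smallskip
\emph{Proof of (i)--(iii).}
The least real part is $\delta_N=N^{-N}/L$. For a square $Q$ of side $\ell$,
\[
\sum_{z\in\Lambda_0\cap Q}\re z
\le\sum_{\delta_j\le\ell}\delta_j\Big(1+\frac{\ell p_j}{2\pi}\Big)
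\le2\ell+\frac{\ell}{2\pi}\le3\ell .
\]
This proves (i). Part (ii) follows from \eqref{eq:compare} and $\|Ze_z\|\le1$.

For (iii), the expression minimized in \eqref{eq:norm} is the squared norm of
the triple $(x,\phi,\alpha(Zx-X\phi))$. Replace $(x,\phi)$ by
$(D(t)x,S(t)^*\phi)$. By \eqref{eq:Z} and \eqref{eq:X}, the new triple differs
from the image of the old one under the contraction
$D(t)\oplus S(t)^*\oplus S(t)$ by a vector of norm at most
\[
\alpha(\sqrt2\,\|x\|+3\|\phi\|)\le\eps\,(\|x\|^2+\|\phi\|^2)^{1/2}.
\]
Taking the infimum over $\phi$ gives $\|D(t)x\|_*\le(1+\eps)\|x\|_*$.

\smallskip
\emph{Proof of (iv).}
For all $k\in\ZZ$ and all $\phi$ we have
$\|Zx\|_{L^2(I_k)}\le\|\phi\|+\|Zx-X\phi\|$. Hence
$\|Zx\|_{L^2(I_k)}\le2\alpha^{-1}\|x\|_*$. If $\tau\le L$ and $x\in H_0$, then
\eqref{eq:output} gives
\[
\int_0^\tau|C_0e^{tA_0}x|\,dt
\le\frac{2\|x\|_*}{\alpha\sqrt N}\sum_{|I_k|<\tau}|I_k|^{1/2}
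\le\frac8\alpha\sqrt{\frac\tau N}\,\|x\|_* .
\]
For $\re s\ge1/L$, take $\tau=1/\re s$ and apply this to the vectors
$e^{l\tau A_0}x$, $l=0,1,\dots$. By (iii),
\[
|C_0(sI-A_0)^{-1}x|
\le\frac{16\,\|x\|_*}{\alpha\sqrt{N\re s}}\sum_{l\ge0}e^{-l},
\]
which is the first bound. Since $\Lambda_0$ lies in a square of side
$2\Omega$, parts (i) and (ii) give $\|C_0\|^2\le\sum_z\re z\le6\Omega$. By
(iii) it follows that $m_r(C_0)^2\le24\Omega/r$, which is the second bound.

\smallskip
\emph{Proof of (v).}
Let $h=2^{-N}\eta=|I_{N-1}|$, and put
\[
\phi(u)=\sqrt{2/h}\,\sin(\pi u/h)\,\chi_{(0,h)}(u),\qquad f=X\phi .
\]
Then $\|\phi\|=1$, and $f$ consists of $N$ disjoint sine arches in $[0,\eta]$.
Thus $\|f\|=\sqrt N$ and $\|f'\|=\pi\sqrt N/h$. Define $x\in\cK$ by
$x_j(u)=N^{-1}e^{\delta_ju}f(u)$ for $0<u<p_j$. Then $Zx=X\phi$, and the
periodic extension of each $x_j$ is absolutely continuous. Since
$\delta_j\eta\le1/8$,
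\[
\|x\|_*^2\le\|x\|^2+1\le e^{1/4}+1<1.6^2,
\qquad
\|x'\|\le e^{1/8}(\pi/h+\delta_1)\le4/h .
\]
Let $\tilde x$ be the orthogonal projection of $x$ onto $H_0$ for the original
norm of $\cK$. Parseval's identity gives
$\|x-\tilde x\|\le\|x'\|/\Omega\le2^{2-N}$. By \eqref{eq:compare},
\[
\|\tilde x\|_*\le1.6+2^{2-N}\sqrt{1+N}\le1.7 .
\]
By \eqref{eq:output}, the output of $\tilde x$ has norm at least
$N^{-1/2}(\|f\|-\|Z\|\,\|x-\tilde x\|)\ge63/64$ in $L^2(0,\eta)$. This
proves (v).
\end{proof}

The summands are now placed in widely separated frequency bands.

\begin{lemma}\label{lem:sum}
Fix $0<\eps\le1$. For $n\in\NN$ let $(\Lambda_n,H_n,A_n,C_n)$ be given by
Lemma~\ref{lem:block} with parameters $(N_n,L_n,\eta_n)$, and let $0<a_n\le1$.
Suppose that $0\le b\le N_n^{-N_n}/L_n$ for all $n$. Then there are a strongly
stable $C_0$-semigroup on $\cH=\bigoplus_nH_n$, with generator $\cA$, and an
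infinite-time admissible $\cC\in\LL(D(\cA),\CC)$, with the following
properties. The semigroup has the Weiss property for every $Y$, and
\[
\|\cT(t)\|\le(1+\eps)e^{-bt},\qquad
K_{\eta_n}(\cC)\ge a_n/4,\qquad
m_r(\cC)^2\le\sum_na_n^2\,m_r(C_n)^2
\]
for all $t,r\ge0$ and $n\in\NN$. Moreover $m(C_n)^2\le c_0$ for all $n$.
\end{lemma}

\begin{proof}
Translation by $b$ at most doubles the real parts in $\Lambda_n$, so each set
$\Lambda_n'=\Lambda_n+b+i\omega_n$, $\omega_n\in\RR$, has Carleson constant at
most $6$. Choose the $\omega_n$ inductively, so that $\Lambda_n'$ lies above
all its predecessors, with a vertical gap of at least
$1+\sum_{k\le n}\sum_{z\in\Lambda_k'}\re z$. If a square meets several of
these sets, its side is at least the gap below the last one that it meets.
Hence $\Lambda=\bigcup_n\Lambda_n'$ also has Carleson constant at most $6$.

Let $\cA=\bigoplus_n(A_n-(b+i\omega_n)I)$. The bound on $\cT(t)$ follows from
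(iii). Strong stability follows because the semigroup is bounded and each
summand is stable. Relabel the basis vectors by $z\in\Lambda$, so that
$\cA e_z=-ze_z$. Their span is a core for $\cA$. By (ii), the coordinates of
any $x\in\cH$ satisfy
\begin{equation}\label{eq:bessel}
\sum_{z\in\Lambda}|x_z|^2\le\|x\|^2 .
\end{equation}

Suppose that $C'\in\LL(D(\cA),Y)$ satisfies (A1). Testing (A1) on $e_z$ at
$s=\bar z$ gives $\|C'e_z\|\le4\,m(C')\sqrt{\re z}$. For a finite sum
$x=\sum x_ze_z$, we deduce from \eqref{eq:carl} and \eqref{eq:bessel} that
\[
\int_0^\infty\|C'\cT(t)x\|^2dt
\le c_0\sum_z|x_z|^2\,\frac{\|C'e_z\|^2}{\re z}
\le16\,c_0\,m(C')^2\|x\|^2 .
\]
This extends to $D(\cA)$ by Fatou's lemma, and proves the Weiss property.

For $x=(x^{(n)})\in D(\cA)$ put $\cC x=\sum_na_nC_nx^{(n)}$. We have
$|\cC e_z|\le\sqrt{\re z}$. By \eqref{eq:bessel} and the first inequality in
\eqref{eq:carl}, the series
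\[
\cC(sI-\cA)^{-1}x=\sum_{z\in\Lambda}\frac{x_z\,\cC e_z}{s+z},\qquad x\in\cH,
\]
converges absolutely, with sum at most $(c_0/\re s)^{1/2}\|x\|$ in modulus.
Thus $\cC$ is well defined, belongs to $\LL(D(\cA),\CC)$ and satisfies (A1).
It is therefore infinite-time admissible. The same calculation for $\Lambda_n$
gives $m(C_n)^2\le c_0$.

The bound for $m_r(\cC)$ follows by applying the Cauchy--Schwarz inequality to
\[
\cC(sI-\cA)^{-1}x=\sum_na_nC_n\big((s+b+i\omega_n)I-A_n\big)^{-1}x^{(n)} .
\]
Finally, restriction to $H_n$ and (v) give
$K_{\eta_n}(\cC)\ge e^{-b\eta_n}a_n/2\ge a_n/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Apply Lemma~\ref{lem:sum} with
\[
b=0,\qquad a_n=L_n=1,\qquad N_n=2^{n+2},\qquad\eta_n=2^{-N_n}.
\]
Since $\eta_n\to0$, only \eqref{eq:log} remains to be checked. For $r\ge2$,
(iv) gives
\[
m_r(\cC)^2\le c_\eps\sum_n\min\big(1/N_n,\ 8^{N_n}/r\big).
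\]
The terms with $8^{N_n}\le\sqrt r$ add up to at most $2/\sqrt r$. The others
have $N_n>\log r/(2\log8)$, and add up to at most $4\log8/\log r$. Together
with $m(\cC)<\infty$, this is \eqref{eq:log} with $\gamma=1/2$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:equiv}, the bound $1+\eps$ in Theorem~\ref{thm:counter}
cannot be replaced by $1$, and the semigroup cannot be exponentially stable or
analytic. The exponent $1/2$ cannot be increased, by Zwart's argument
\cite{Zw05}. Indeed, Plancherel's theorem applied to $CR(s)^2x$ on the line
$\re s=1/\tau$ gives
\[
\int_\tau^{2\tau}\|CT(t)x\|^2dt\le e^4M^2m_{1/\tau}^2\|x\|^2 ,
\]
and for $\gamma>1/2$ these bounds are summable over $\tau=2^{-k}$, $k\in\NN$.
\end{remark}

\begin{remark}
The example also shows that the Weiss property is not preserved by exponential
rescaling. For every $\lambda>0$ the operator $\cC$ satisfies (B1) for
$\cA-\lambda I$, and is not of zero class. By Theorem~\ref{thm:equiv},
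$(e^{-\lambda t}\cT(t))_{t\ge0}$ fails the Weiss property even for $Y=\CC$,
although $(\cT(t))_{t\ge0}$ has it for every $Y$.
\end{remark}

With shorter periods, the same summands give a lower bound to set against
Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $w:[0,\infty)\to(0,1]$ be continuous and strictly decreasing to $0$, with
$w(r^2)\ge\kappa\,w(r)$ for some $\kappa>0$ and all $r\ge1$. There exist an
exponentially stable semigroup on a separable Hilbert space, with the Weiss
property for every $Y$, a scalar observation operator $\cC$ and a constant
$c>0$, such that $m_r(\cC)\le w(r)$ for all $r\ge0$, and
\begin{equation}\label{eq:lower}
K_{1/\lambda}(\cC)\ge c\inf_{N\in\NN}\big(w(N^N)+\sqrt N\,w(\lambda)\big)
\end{equation}
for all sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
Let $N_1=8$. Given $N_n$, put $L_n=N_n^{-N_n}$ and $a_n=w(1/L_n)$, and let
$N_{n+1}$ be the least $N\in\NN$ with $w(N^N)\le a_n/2$. Since
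$(N+1)^{N+1}\le N^{2N}$ for $N\ge8$, we have
\[
\kappa a_n/2\le a_{n+1}\le a_n/2 .
\]
Define $\eta_n$ by $w(1/\eta_n)=a_n/\sqrt{N_n}$. Then $\eta_n<L_n$, and
$\eta_n$ decreases to $0$. Apply Lemma~\ref{lem:sum} with $b=\eps=1$.

Given $r\ge0$, we split the sum $\sum_na_n^2m_r(C_n)^2$ into three parts.
\begin{itemize}
\item If $r<1/L_n$, then $a_n\le w(r)$ and $m_r(C_n)^2\le c_0$. As the $a_n$
decrease geometrically, these terms contribute $O(w(r)^2)$.
\item If $1/L_n\le r\le\eta_n^{-4}$, then
$a_n/\sqrt{N_n}=w(1/\eta_n)\le\kappa^{-2}w(r)$. The numbers $a_n/\sqrt{N_n}$
also decrease geometrically, so by (iv) these terms contribute $O(w(r)^2)$.
\item If $r>\eta_n^{-4}$, then $4^{N_n}/(\eta_nr)\le\eta_n^{-2}/r\le r^{-1/2}$.
By (iv) these terms contribute $O(r^{-1/2})$. This is $O(w(r)^2)$, because
iteration of $w(r^2)\ge\kappa w(r)$ bounds $w$ from below by a multiple of a
negative power of $\log(2+r)$.
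\end{itemize}
Thus $m_r(\cC)\le c_1w(r)$ for all $r\ge0$ and some $c_1>0$.

If $1/\eta_n\le\lambda\le1/\eta_{n+1}$, then
\[
K_{1/\lambda}(\cC)\ge\frac{a_{n+1}}4\ge\frac{\kappa a_n}8
\ge\frac\kappa{16}\big(w(N_n^{N_n})+\sqrt{N_n}\,w(\lambda)\big).
\]
Replacing $\cC$ by $\cC/c_1$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $\gamma>0$. Consider exponentially stable semigroups with the Weiss
property for $Y$, and operators $C\in\LL(D(A),Y)$ satisfying (A1).
\begin{enumerate}
\item If $m_r=O((\log\log r)^{-\gamma})$ as $r\to\infty$, then
\[
K_\eta=O\big((\log\log\log(1/\eta))^{-\gamma}\big)\quad\mbox{as }\eta\to0 .
\]
There is such a system, with $Y=\CC$, for which $K_\eta$ has exactly this
order.
\item If $m_r=O((\log r)^{-\gamma})$, then
$K_\eta=O((\log(1/\eta))^{-\beta})$ for some $\beta>0$ depending only on
$\gamma$ and $W$. There is such a system, with $Y=\CC$, for which this
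estimate fails for every $\beta>2\gamma^2/(2\gamma+1)$, and in particular for
$\beta=\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\lambda=1/\eta$ be large. Put $v=\log\log\lambda$ in case (1), and
$v=\log\lambda$ in case (2). Apply Theorem~\ref{thm:upper} with
$\log r=v^\gamma$. This gives $K_\eta=O((\log v)^{-\gamma}+v^{-\gamma\theta})$
in case (1), and $K_\eta=O(v^{-\gamma^2}+v^{-\gamma\theta})$ in case (2).

For the example in (1), use Theorem~\ref{thm:lower} with
$w(r)=(\log\log(r+e^e))^{-\gamma}$. If $N\ge v^{2\gamma}$, the second term in
\eqref{eq:lower} is bounded away from zero. Otherwise the first term is at
least a constant multiple of $(\log v)^{-\gamma}$.

For (2), take $w(r)=(\log(r+e))^{-\gamma}$, and split in the same way at
$N=v^{2\gamma/(2\gamma+1)}$. This gives
$K_\eta\ge c\,v^{-2\gamma^2/(2\gamma+1)}(\log v)^{-\gamma}$.
\end{proof}

We do not know the best exponent $\beta$ in part (2), nor whether it can be
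chosen independently of $W$ when $\gamma\le1/2$.

\end{document}
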